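# Testing Identity, Independence, and Closeness of Monotone Distributions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batu, Kumar, and Rubinfeld asked how much cheaper testing becomes when a distribution is known to be monotone. We determine the answer for identity and independence on every grid $[n]^d$. Up to a universal constant factor in the distance $\epsilon$, both problems have sample complexity
$$\frac1{\epsilon^2}\left(\frac{\operatorname{arsinh}(\epsilon n)}{\epsilon}\right)^{d/2},$$
simultaneously for all $n,d\ge2$ and all $\epsilon$ below an absolute constant.

On large alphabets this removes the factor $d^{d/2}$ incurred by histogram reductions. On the Boolean cube it gives $2^{d/2-\Theta(\epsilon^2d)}/\epsilon^2$, where no improvement over the bound for arbitrary distributions was known. The tester counts weighted near-collisions, with weights given by an optimal strategy in a zero-sum game.

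We also determine, up to constant factors, the complexity of testing closeness of two unknown monotone distributions in every fixed dimension $d\ge2$.

**Keywords:** distribution testing, monotone distributions, independence, sample complexity

## 1. INTRODUCTION

Here are two situations in which samples are scarce.

(1) An insurer records, for each policy, the number of claims in each of $d$ categories. Raising any count makes a record no more likely. Do the records follow the published actuarial table?

(2) A laboratory records which of $d$ mutations each specimen carries. An extra mutation never makes a genotype more common. Do the mutations occur independently?

In both cases the distribution is known to be *monotone*, and one would like this knowledge to save samples. Batu, Kumar, and Rubinfeld [5] showed that the saving can be dramatic. They tested closeness of monotone distributions on $[n]$ with $\mathrm{poly}(\log n)$ samples. They tested independence on $[n]^d$ with $O(\log^{2d/3+1}n)$ samples, for fixed $d$ and $\epsilon$.

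Their method, like the later reductions in [9], replaces the distribution by a histogram. This becomes expensive as $d$ grows. Suppose that each axis is cut into intervals of relative length $s$, and consider the uniform distribution on a cube whose sides end in the middle of an interval. Flattening it moves an $\Omega(\min\{sd,1\})$ fraction of its mass. One must therefore take $s=O(\epsilon/d)$. This costs a factor of about $d^{d/2}$ in samples, and saves nothing when $n\le d/\epsilon$.

We show that this cost can be avoided, and we find the true complexity.

### 1.1 Summary of our results

For $t>0$, let
$$k_t=\frac{\operatorname{arsinh}(tn)}{t}.$$
This is about $n(1-t^2n^2/6)$ when $tn$ is small and about $\ln(2tn)/t$ when $tn$ is large.

*Identity and independence.* For arbitrary distributions on $[n]^d$, both problems take $\Theta(n^{d/2}/\epsilon^2)$ samples. Our main result (Theorem 10) says that monotonicity replaces the alphabet size $n$ by $k_{\Theta(\epsilon)}$, whatever the dimension. There are absolute constants $c,C$ such that both complexities lie between
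$$c\,k_{C\epsilon}^{d/2}/\epsilon^2\qquad\text{and}\qquad C\,k_{c\epsilon}^{d/2}/\epsilon^2 .$$
The table compares this with what follows from earlier work. Leading constants and the common factor $1/\epsilon^2$ are omitted.

| Range | Earlier upper bound | Complexity |
|---|---|---|
| $n=2$ | $2^{d/2}$ | $2^{d/2-\Theta(\epsilon^2d)}$ |
| $n\le1/\epsilon$ | $n^{d/2}$ | $n^{d/2}e^{-\Theta(\epsilon^2n^2d)}$ |
| $n\ge2/\epsilon$ | $\min\{n,O(d\log(\epsilon n)/\epsilon)\}^{d/2}$ | $\Theta(\log(\epsilon n)/\epsilon)^{d/2}$ |

The idea is that a tester does not need to approximate the distribution. It is enough to retain a $c^d$ fraction of the discrepancy between $p$ and the reference $q$. Monotonicity forces the signed square root of $p-q$ to have small Dirichlet energy. By Jensen's inequality, a $c^d$ fraction of this square root survives smoothing at relative scale $\epsilon$, which is $d$ times coarser than the histogram scale.

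The obstacle is that samples give access to $p-q$, and passing to its square root requires a weight that depends on the unknown $p$. We show that for every *prior* on alternatives, a single weight works on average (Lemma 5). The minimax theorem then gives one statistic that works for every alternative.

*Closeness.* When both distributions are unknown and $d$ is fixed, we show that the complexity is
$$\Theta_d\!\left(\frac{(k_\epsilon\log n)^{d/3}}{\epsilon^{4/3}}+\frac{k_\epsilon^{d/2}}{\epsilon^2}\right)$$
(Theorems 11 and 12). The histogram reduction gives $k_\epsilon^{2d/3}$ in the first numerator, which for large $n$ is too big by a factor of order $\epsilon^{-d/3}$.

All our bounds concern samples, and we make no claim about the time needed to solve the game. For closeness, the upper and lower bounds are not matched in their dependence on $d$.

### 1.2 Related work

Optimal testers for arbitrary distributions are known for identity [15, 18], closeness [8], and independence [1, 10]. Daskalakis et al. [9] used Birgé's partition [6] to reduce one-dimensional monotone problems to unrestricted ones, and conversely; see also [11]. A multidimensional version of the partition appears in [1]. For *fixed* $d$, Theorem 10 follows by combining these ideas. Our contribution there is the upper bound that is uniform in $d$.

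On the Boolean cube, Rubinfeld and Servedio [16] tested uniformity of monotone distributions with $\tilde O(d/\epsilon^2)$ samples; see also [2]. They also proved an exponential lower bound for identity to a known monotone product distribution. Rubinfeld and Vasilyan [17] learned monotone distributions from $2^{d-\Theta_\epsilon(d^{1/5})}$ samples and pointed out how few nontrivial upper bounds were known on the cube. Testing *whether* a distribution is monotone [1, 3, 5] is a different problem, which we do not treat.

Several ingredients are borrowed. Our statistic is a kernel statistic as in [13]. Bounding the spectrum of a monotone function by a telescoping sum goes back to Bshouty and Tamon [7], and Kunsch [14] used a Haar version. The lower bound for identity adapts [9, 15]. For closeness we adapt the splitting technique of [10] and the heavy and light elements of [4, 8].

## 2. PRELIMINARIES

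Write $x\preceq y$ if $x_i\le y_i$ for all $i$. A function $g$ is *monotone* if $x\preceq y$ implies $g(x)\ge g(y)$. Put $|g|=\sum_x|g(x)|$ and $\chi^2(p,q)=\sum_x(p(x)-q(x))^2/q(x)$. Throughout, $n,d\ge2$ and $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. Constants are absolute unless they carry the subscript $d$.

**Definition 1.** In each problem below, the distributions $p,q$ on $[n]^d$ are promised to be monotone, and the tester must be correct with probability at least $2/3$.

- *Identity:* given $q$ and samples from $p$, output PASS if $p=q$ and FAIL if $|p-q|\ge\epsilon$.
- *Independence:* given samples from $p$, output PASS if $p$ is a product distribution and FAIL if $|p-r|\ge\epsilon$ for every product distribution $r$.
- *Closeness:* as for identity, but $q$ is also given by samples.

We use some elementary facts about $k_t$. It decreases in $t$, and $k_{t/\lambda}\le\lambda k_t$ for $\lambda\ge1$. It is at least $\ln(2n)$ for $t\le1$. It is $\Theta(n)$ for $tn\le1$ and $\Theta(t^{-1}\log(1+tn))$ for $tn\ge1$. Finally, with $\psi(u)=\ln(u/\operatorname{arsinh}u)$,
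$$k_t=ne^{-\psi(tn)},\qquad \Omega(\ln(1+u^2))\le\psi(u)\le u^2. \tag{1}$$

Let $L=\lfloor\log_2n\rfloor+1$ and $N=2^L-1$. Padding with zeros turns a monotone distribution on $[n]^d$ into one on $[N]^d$. For a power of two $s\le1$, the *$s$-partition* of $[N]$ cuts each range $[2^j,2^{j+1})$ into intervals of length $\max\{1,s2^j\}$. It has $O(k_s)$ intervals, of nondecreasing length. A *cell* is a product of $d$ intervals. Let $\operatorname{osc}_IV=\max_IV-\min_IV$.

**Lemma 2** (after [6]). *If $V\ge0$ is monotone on $[N]$, then $\sum_I|I|\operatorname{osc}_IV\le s|V|$, where $I$ ranges over the $s$-partition. Averaging a monotone distribution on $[N]^d$ over each cell changes it by at most $ds$ in $L_1$.*

*Proof.* An interval that is not a singleton has $|I|\le sx$ for all $x\in I$. So the sum is at most $s\sum_{x<N}x(V(x)-V(x+1))\le s|V|$. Applied to every line in one direction, this shows that averaging in that direction changes the distribution by at most $s$. Each of the $d$ averagings is an $L_1$ contraction, so the errors add. ∎

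**Lemma 3.** *The following can be done for arbitrary distributions, with success probability $0.9$.*

*(a) [1] Independence on $[b]^d$ can be tested with $O((b^{d/2}+db)/\epsilon^2)$ samples. For $b,d\ge2$ this is $O(b^{d/2}/\epsilon^2)$.*

*(b) [8, 10] Given $\beta\ge\max\{\|p\|_2,\|q\|_2\}$, closeness on a domain of size $D$ can be tested with $O(D\beta/\epsilon^2)$ samples.*

*Notation.* A *kernel* is a symmetric positive semidefinite matrix with nonnegative entries, indexed by the domain. We write $K[g]=\sum_{x,y}g(x)K(x,y)g(y)$.

## 3. WEIGHTED COLLISIONS

A kernel assigns a score to each pair of samples. The following test generalizes collision counting.

**Algorithm TestKernel**$(K,q,S)$

1. Draw samples $X_1,\dots,X_m$ from $p$.
2. Let $Z$ be the average, over $i<j$, of $K(X_i,X_j)-(Kq)(X_i)-(Kq)(X_j)+K[q]$.
3. Output FAIL if $Z>S/2$, and PASS otherwise.

**Lemma 4.** *Suppose that $K(x,x)\le B$ for all $x$, that $K[q]\le A$, and that $0<S\le A$. With $m=O(1+\sqrt{AB}/S)$, the algorithm outputs PASS if $K[p-q]\le S/4$ and FAIL if $K[p-q]\ge S$, each with probability at least $0.99$.*

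*Proof.* Write $K(x,y)=\langle\phi(x),\phi(y)\rangle$. Let $v=\mathbb E_p\phi-\mathbb E_q\phi$, and let $\Sigma$ be the covariance matrix of $\phi$ under $p$. Then $\mu:=\mathbb EZ=\|v\|^2=K[p-q]$, and
$$\operatorname{Var}Z=\frac{4\langle v,\Sigma v\rangle}{m}+\frac{2\operatorname{tr}\Sigma^2}{m(m-1)},\qquad\langle v,\Sigma v\rangle\le\mu\sqrt{\operatorname{tr}\Sigma^2}.$$
Put $\mu_*=\max\{\mu,S\}$. The entries of $K$ lie in $[0,B]$, so
$$\operatorname{tr}\Sigma^2\le\mathbb E\,K(X_1,X_2)^2\le B\,K[p]\le2B(A+\mu)\le4AB(\mu_*/S)^2 .$$
For $m\ge\max\{2,C\sqrt{AB}/S\}$ and $C\ge1$, this gives $\operatorname{Var}Z=O(\mu_*^2/C)$. Chebyshev's inequality finishes the proof. ∎

*Weights.* Fix a monotone distribution $q$ and an auxiliary monotone distribution $z>0$. A *weight* is a function $u$ with
$$0\le u(x)\le\big(\epsilon(q(x)+z(x))\big)^{-1/2}.$$
Let $M$ be a kernel with eigenvalues in $(0,1]$. A random weight $u$ defines the kernel $K(x,y)=M(x,y)\,\mathbb E_u[u(x)u(y)]$, for which $K[g]=\mathbb E_uM[ug]$. Since $M[g]\le\sum_xg(x)^2$, we have
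$$K[q]\le\frac1\epsilon,\qquad K[p-q]\le\frac{\chi^2(p,q)}\epsilon,\qquad K(x,x)\le\frac{M(x,x)}{\epsilon z(x)}. \tag{2}$$

We want $K[p-q]$ to be large on the compact set $\mathcal P$ of monotone distributions $p$ with $|p-q|\ge\epsilon$. We use the minimax theorem in the following form [12]. Let $G$ be continuous on a product $\mathcal U\times\mathcal P$ of compact metric spaces. Suppose that for every probability measure $\pi$ on $\mathcal P$, some $u\in\mathcal U$ has $\mathbb E_{p\sim\pi}G(u,p)\ge1$. Then some random $u$ has $\mathbb E_uG(u,p)\ge1$ for every $p\in\mathcal P$.

So fix a prior $\pi$ on $\mathcal P$, and regard $f(x)=p(x)-q(x)$ as a vector in $L_2(\pi)$. For a function $h$ with values in $L_2(\pi)$, write $\|h\|^2=\sum_x\|h(x)\|^2$. Matrices act on the variable $x$. If $h=uf\neq0$, Jensen's inequality in an eigenbasis of $M$ gives
$$\mathbb E_\pi M[u(p-q)]=\langle h,Mh\rangle\ge\|h\|^2\exp\left(-\frac{\langle h,(-\ln M)h\rangle}{\|h\|^2}\right). \tag{3}$$

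The next lemma is the main structural step. It bounds the *squared* increments of $h$ by the increments of one monotone function, so that they telescope. Its constants do not depend on the domain.

**Lemma 5.** *For every prior $\pi$ on $\mathcal P$ there are a weight $u$ and a monotone function $V\ge0$ such that $h=uf$ satisfies:*

*(a) $\|h\|^2\ge\epsilon/6$, and $\|h(x)\|^2\le\|f(x)\|$ for all $x$;*

*(b) $\|h(x)-h(y)\|^2\le V(x)-V(y)$ whenever $x\preceq y$;*

*(c) $|V|\le600\,\|h\|^2/\epsilon$.*

*Proof.* Let $f_+$ and $f_-$ be the positive and negative parts of $f$, and put $w_\pm(x)=\|f_\pm(x)\|$. Define
$$r=q+z,\qquad W=w_++w_-+\epsilon r,\qquad U=w_+-w_-+5r,$$
and take $u=W^{-1/2}$ and $V=9U$. Then $u$ is a weight. Also $U\ge0$, since $f_-\le q$.

Let $F=|w_++w_-|$, so that $F\ge\mathbb E_\pi|p-q|\ge\epsilon$. By Cauchy–Schwarz,
$$\|h\|^2=\sum_x\frac{w_+^2+w_-^2}{W}\ge\frac{F^2}{2(F+2\epsilon)}\ge\frac F6 .$$
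Together with $\|f(x)\|\le W(x)$, this proves (a). Part (c) follows from $|V|\le9(F+10)\le99F/\epsilon$.

For (b), fix $x\preceq y$ and write $\Delta g=g(x)-g(y)$. Every $p\in\mathcal P$ is monotone, so $f(y)\le f(x)+\Delta q$, where $\Delta q\ge0$. Hence
$$f_+(y)\le f_+(x)+\Delta q,\qquad f_-(x)\le f_-(y)+\Delta q. \tag{4}$$
Put $D_+=2\Delta q+\Delta w_+$ and $D_-=2\Delta q-\Delta w_-$. Taking norms in (4) gives $D_\pm\ge|\Delta w_\pm|$. Therefore
$$\Delta U\ge D_++D_-+\Delta r\ge|\Delta W|. \tag{5}$$
In particular, $V$ is monotone.

Let $W_1\ge W_0$ be the two values $W(x),W(y)$. Let $\bar g$ and $\underline g$ be the maximum and minimum of the random variables $f_+(x),f_+(y)$. By (4),
$$\|\bar g\|\le w_+(x)+\Delta q,\qquad\|\underline g\|\ge w_+(y)-\Delta q.$$
Also $\|\bar g\|^2+\|\underline g\|^2=w_+(x)^2+w_+(y)^2$, so $\|\bar g\|+\|\underline g\|\le2W_1$. Since $0\le\underline g\le\bar g$,
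$$\|\Delta f_+\|^2=\|\bar g-\underline g\|^2\le\|\bar g\|^2-\|\underline g\|^2\le2W_1D_+ .$$
Exchanging the roles of $x$ and $y$ gives $\|\Delta f_-\|^2\le2W_1D_-$. By (5), $\|\Delta f\|^2\le4W_1\Delta U$.

At the point where $W=W_0$, the norm of $f$ is at most $W_0$. Thus
$$\|\Delta h\|\le\frac{\|\Delta f\|}{\sqrt{W_1}}+W_0\left(\frac1{\sqrt{W_0}}-\frac1{\sqrt{W_1}}\right)\le2\sqrt{\Delta U}+\sqrt{W_1}-\sqrt{W_0}\le3\sqrt{\Delta U},$$
using (5) in the last step. ∎

## 4. IDENTITY ON LARGE ALPHABETS

We apply Lemma 5 with a kernel that scores a pair of samples by how many bisections it takes to separate them in each coordinate. The tester tolerates a small error in $q$, which Section 6 needs.

Take the $s$-partition with $\epsilon/2<s\le\epsilon$. Let $b=O(k_\epsilon)$ be its number of intervals, and let $I(x)$ be the interval containing $x$. Bisect every interval $j$ times, leaving singletons alone, and let $P_j$ be the matrix that averages over the resulting pieces. Define
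$$\kappa=\sum_{j\ge0}\frac3{4^{j+1}}P_j,\qquad M=\kappa^{\otimes d},\qquad z(x)=\prod_{i=1}^d\frac1{b\,|I(x_i)|}.$$
Then $z$ is a monotone distribution on $[N]^d$.

The $P_j$ are increasing orthogonal projections, eventually equal to the identity. With $P_{-1}=0$, the matrix $\kappa$ has eigenvalue $4^{-j}$ on the range of $P_j-P_{j-1}$. Also $P_j(x,x)\le2^j/|I(x)|$. Consequently,
$$-\ln\kappa=\ln4\sum_{j\ge0}(\mathrm{Id}-P_j),\qquad M(x,x)\le(3b/2)^dz(x). \tag{6}$$

**Theorem 6.** *Identity can be tested with $O(k_\epsilon)^{d/2}/\epsilon^2$ samples and success probability $0.99$. The tester also passes every $p$ with $\chi^2(p,q)\le\epsilon^2e^{-1800d}/24$, with the same probability.*

*Proof.* Fix a prior and take $u,h,V$ from Lemma 5. Consider one axis-parallel line, and restrict $h$ and $V$ to it. The mean of $h$ on a piece $J$ minimizes the sum of squared distances. So, by Lemma 5(b), $J$ contributes at most $|J|\operatorname{osc}_JV$ to $\langle h,(\mathrm{Id}-P_j)h\rangle$. A piece of $I$ that is not a singleton has length $2^{-j}|I|$. By Lemma 2, on this line,
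$$\langle h,(\mathrm{Id}-P_j)h\rangle\le2^{-j}\sum_I|I|\operatorname{osc}_IV\le2^{-j}s\sum_{x\in\text{line}}V(x).$$

The matrix $-\ln M$ is the sum of $-\ln\kappa$ over the $d$ directions. Summing over $j$, lines, and directions, and using Lemma 5(c), we get
$$\langle h,(-\ln M)h\rangle\le2\ln4\cdot ds|V|\le1800\,d\,\|h\|^2 .$$
By (3), $\mathbb E_\pi M[u(p-q)]\ge S:=\epsilon e^{-1800d}/6$.

The minimax theorem now gives a random weight whose kernel satisfies $K[p-q]\ge S$ for all $p\in\mathcal P$. By (2) and (6), Lemma 4 applies with $A=1/\epsilon$ and $B=(3b/2)^d/\epsilon$. This gives the sample bound. By (2), the stated bound on $\chi^2$ implies $K[p-q]\le S/4$. ∎

## 5. IDENTITY ON SMALL ALPHABETS

Theorem 6 says nothing new when $n=O(1/\epsilon)$, because there a factor $C^d$ exceeds the whole saving. In this range we split the domain. Atypical points are few enough to be tested directly. Near the middle layer of the grid, the telescoping sum from Lemma 5 almost cancels.

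Set $\gamma=10^{-7}$ and $\delta=\gamma\min\{\epsilon n,1\}$.

**Theorem 7.** *Identity can be tested with $O(n^{d/2}e^{-\delta^2d/16}/\epsilon^2)$ samples and success probability $0.98$. For an absolute $c>0$, the tester also passes every $p$ with $\chi^2(p,q)\le c\,\epsilon^2e^{-d/1000}$, with the same probability.*

*Proof.* For a set $E$ of size at most $R$, let $K'$ be the diagonal kernel with entries $1_E(x)/(q(x)+1/R)$. Its entries are at most $R$, and $K'[q]\le1$. Moreover, by Cauchy–Schwarz,
$$\tfrac12\Big(\sum_{x\in E}|p(x)-q(x)|\Big)^2\le K'[p-q]\le\chi^2(p,q). \tag{7}$$
If $\delta^2d<1$, take $E=[n]^d$ and apply Lemma 4. From now on assume $\delta^2d\ge1$.

*The kernel.* Put $a_j=j(n-j)/(2n^2)\le1/8$ for $0\le j\le n$. Let $\Lambda$ be the Laplacian of the path on $[n]$ in which the edge $\{j,j+1\}$ has weight $a_j$. Its spectrum lies in $[0,1/2]$. So $\kappa=\mathrm{Id}-\Lambda$ is a kernel with $-\ln\kappa\le2\Lambda$ as quadratic forms. Take $M=\kappa^{\otimes d}$, and let $z$ be uniform. Then
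$$\langle g,(-\ln M)g\rangle\le2\,\mathcal E(g),\qquad\mathcal E(g):=\sum_{x}\sum_{i:\,x_i<n}a_{x_i}\|g(x)-g(x+e_i)\|^2. \tag{8}$$

*Typical points.* Put $\sigma(x)=\sum_i(n+1-2x_i)$ and
$$T=\Big\{x:\ \sigma(x)\le\delta nd/2,\quad\sum_i(a_{x_i-1}+a_{x_i})\ge d/16\Big\}.$$
For uniform $j\in[n]$, the variable $a_{j-1}+a_j$ lies in $[0,1/4]$ and has mean $(1-n^{-2})/6\ge1/8$. By Hoeffding's inequality, the complement $E$ of $T$ has size at most $R=2n^de^{-\delta^2d/8}$. Define $K'$ with this $E$ and $R$. On $T$ we have $M(x,x)\le e^{-d/16}$.

Fix a prior and take $u,h,V$ from Lemma 5. Put $h_T=h1_T$ and $h_E=h1_E$. There are two cases.

*Case 1: $\|h_E\|^2\ge\gamma\|h\|^2$.* By Cauchy–Schwarz and Lemma 5(a),
$$\mathbb E_\pi K'[p-q]\ge\tfrac12\Big(\sum_{x\in E}\|f(x)\|\Big)^2\ge\tfrac12\|h_E\|^4\ge S':=\gamma^2\epsilon^2/72 .$$

*Case 2: $\|h_E\|^2<\gamma\|h\|^2$.* Let $\theta(x)$ equal $1$ when $\sigma(x)\le\delta nd$, equal $0$ when $\sigma(x)\ge2\delta nd$, and be linear in $\sigma(x)$ in between. Since $\delta nd\ge4$, every edge $(x,x+e_i)$ that meets $T$ has $\theta(x)=1$. Each point has weighted degree at most $d/4$. So Lemma 5(b) gives
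$$\mathcal E(h_T)\le2\sum_{x,i}a_{x_i}\theta(x)\big(V(x)-V(x+e_i)\big)+\frac d2\|h_E\|^2 .$$
We have $a_0=a_n=0$ and $a_j-a_{j-1}=(n+1-2j)/(2n^2)$. Summation by parts turns the sum into
$$\sum_xV(x)\left[\frac{\theta(x)\sigma(x)}{2n^2}+\sum_ia_{x_i-1}\big(\theta(x)-\theta(x-e_i)\big)\right].$$
The bracket is at most $\delta d/n+1/(4\delta n)\le2\delta d/n\le2\gamma\epsilon d$. By Lemma 5(c),
$$\mathcal E(h_T)\le2401\,\gamma d\,\|h\|^2\le5000\,\gamma d\,\|h_T\|^2 .$$
By (3) and (8), the weight $u1_T$ satisfies
$$\mathbb E_\pi M[u1_T(p-q)]\ge S:=\epsilon e^{-d/1000}/12 .$$

*The test.* Apply the minimax theorem to
$$G(u,p)=K'[p-q]/S'+M[u(p-q)]/S,$$
over weights that vanish outside $T$. It gives a kernel $K$ such that every $p\in\mathcal P$ has $K'[p-q]\ge S'/2$ or $K[p-q]\ge S/2$. Run TestKernel$(K',q,S'/2)$ and TestKernel$(K,q,S/2)$, and output FAIL if either does.

By Lemma 4, the first test uses $O(\sqrt R/\epsilon^2)$ samples. For the second, (2) gives $A=1/\epsilon$ and $B=n^de^{-d/16}/\epsilon$, so it uses $O(n^{d/2}e^{-d/32+d/1000}/\epsilon^2)$ samples. Both are within the claimed bound. The statement about $\chi^2$ follows from (2) and (7). ∎

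## 6. INDEPENDENCE

In high dimension, learning the marginals is much cheaper than testing. We can therefore reduce independence to identity. Let $\eta$ be the $\chi^2$ tolerance of the identity tester being used, and set
$$H=\sum_{x\le n}\frac1x,\qquad\zeta(x)=\frac1{xH},\qquad\beta=\frac\eta{12d},\qquad\tau=\frac{\beta^2}H.$$

**Algorithm TestIndependence**

1. For each marginal $p_i$, find a monotone distribution $g_i$ on $[n]$ with $|g_i-p_i|\le\tau$.
2. Set $q_i=(1-\beta)g_i+\beta\zeta$ and $q=q_1\times\dots\times q_d$.
3. With fresh samples, test identity of $p$ to $q$.

**Theorem 8.** *Independence can be tested with $O(n^{d/2}e^{-\delta^2d/16}/\epsilon^2)$ samples. If $\epsilon n\ge1$, it can also be tested with $O(k_\epsilon)^{d/2}/\epsilon^2$ samples.*

*Proof.* The marginals of $p$ are monotone. By Lemma 2, the histogram of $m$ samples on the $s$-partition has expected $L_1$ error $O(s+\sqrt{k_s/m})$. Passing to a nearest monotone distribution on $[n]$ at most doubles the error. Take $s=\Theta(\tau/d)$ small enough and apply Markov's inequality. Step 1 then succeeds with probability $0.99$ using
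$$O\big((d/\tau)^3\log n\big)=O\big(d^9\eta^{-6}\log^4n\big) \tag{9}$$
samples.

Both $p_i(x)$ and $g_i(x)$ lie in $[0,1/x]$. Hence
$$\chi^2(p_i,q_i)\le2\sum_x\frac{(p_i-g_i)^2}{\beta\zeta}+2\beta^2\sum_x\frac{g_i^2+\zeta^2}{q_i}\le\frac{2\tau H}\beta+4\beta=\frac\eta{2d}.$$
If $p$ is a product, then $\chi^2(p,q)\le(1+\eta/(2d))^d-1\le\eta$, and Step 3 passes. If $p$ is $\epsilon$-far from all products, it is $\epsilon$-far from the monotone product $q$, and Step 3 fails.

It remains to compare (9) with the two claimed bounds.

For the first bound, use Lemma 3(a) directly if $\delta^2d<1$. Otherwise $1/\epsilon\le n\sqrt d$ and $d\ge\gamma^{-2}$. With $\eta$ from Theorem 7, (9) is $O((nd)^{14}e^{0.006d}/\epsilon^2)$, which is within the bound.

For the second bound, $\epsilon n\ge1$ implies that $1/\epsilon$ and $\log n$ are both $O(k_\epsilon)$. With $\eta$ from Theorem 6, (9) is $e^{O(d)}k_\epsilon^{14}/\epsilon^2$, which suffices for $d\ge28$. For $d<28$, use the $s$-partition with $\epsilon/(8d)<s\le\epsilon/(4d)$. If $p$ is a product, so is the distribution it induces on cells. If $p$ is $\epsilon$-far from products, then by Lemma 2 the induced distribution is $\epsilon/2$-far from products. Apply Lemma 3(a) to the cells. ∎

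*Lower bound.* A product distribution that drops by a factor $1+\Theta(\epsilon)$ from each interval to the next leaves room to perturb all cells at once.

**Lemma 9.** *For an absolute constant $C$, both identity and independence require $\Omega(k_{C\epsilon}^{d/2}/\epsilon^2)$ samples.*

*Proof.* Let $\alpha=108\epsilon$ and $\rho=e^{3\alpha}\ge(1+\alpha)/(1-\alpha)$. We choose consecutive intervals $I_1,\dots,I_b$ starting at $1$. Let $g$ be the distribution proportional to $\rho^{-j}$ on $I_j$ and zero elsewhere, and put $Q_j=g(I_j)$.

If $\alpha n\le1$, use the $n$ singletons. Then $n\sum_jQ_j^2=1+O(\alpha^2n^2)$. By (1) and concavity, $\psi(\lambda\alpha n)=\Omega(\alpha^2n^2\ln(1+\lambda^2))$. So $1/\sum_jQ_j^2\ge k_{\lambda\alpha}$ for a large constant $\lambda$.

If $\alpha n>1$, let $|I_j|=\lceil\rho^j\rceil$ and take $b$ maximal. Summing the lengths gives $\rho^{b+1}>1+\alpha n$, so $b=\Omega(k_\alpha)$. The $Q_j$ are within a factor $2$ of each other, so $1/\sum_jQ_j^2\ge b/2$. In this range $k_{\lambda\alpha}\le k_\alpha(1+2\ln\lambda)/\lambda$. So again $1/\sum_jQ_j^2\ge k_{\lambda\alpha}$ for a large constant $\lambda$.

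Pair the intervals as $(I_1,I_2),(I_3,I_4),\dots$. On a pair $(I_j,I_{j+1})$, let $\varphi$ take the values $Q_{j+1}/(Q_j+Q_{j+1})$ and $-Q_j/(Q_j+Q_{j+1})$ respectively. Let $\varphi=0$ elsewhere. Then $\varphi$ has $g$-mean zero on each pair, $|\varphi(x)|\le1$, and $\mathbb E_g|\varphi(x)|\ge1/6$.

A *block* is a product of a pair in coordinate 1, a pair in coordinate 2, and single intervals in the other coordinates. Give each block $B$ an independent uniform sign $\xi_B$. Let $q=g^{\otimes d}$, and set
$$p(x)=q(x)\big(1+\alpha\,\xi_B\,\varphi(x_1)\varphi(x_2)\big)\quad\text{for }x\in B,$$
with $p=q$ outside the blocks. This is a distribution. It is monotone because $q(x)\ge\rho q(y)$ whenever $x\preceq y$ lie in different cells.

We have $|p-q|\ge\alpha/36=3\epsilon$. The laws of $x_1$ and of $(x_2,\dots,x_d)$ are the same under $p$ as under $q$. Thus every product $r$ has $|q-r|\le2|p-r|$, and hence $|p-r|\ge\epsilon$. A tester for either problem must therefore distinguish $q$ from the random $p$.

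Let $c_B=\sum_{x\in B}(p-q)^2/q\le\alpha^2q(B)$. With $\xi'$ an independent copy of $\xi$,
$$1+\chi^2\big(\mathbb E_\xi\, p^{\otimes m},q^{\otimes m}\big)=\mathbb E\Big(1+\sum_B\xi_B\xi'_Bc_B\Big)^m\le\prod_B\cosh(mc_B)\le\exp\Big(2m^2\alpha^4\big(\textstyle\sum_jQ_j^2\big)^d\Big).$$
The last step uses that each block has four cells. A successful tester needs this divergence to be $\Omega(1)$. So $m=\Omega(k_{\lambda\alpha}^{d/2}/\alpha^2)$. ∎

We can now state the main result.

**Theorem 10.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for all $n,d\ge2$ and $0<\epsilon\le\epsilon_0$, the sample complexities of testing identity and of testing independence of monotone distributions on $[n]^d$ both lie between*
$$\frac c{\epsilon^2}\left(\frac{\operatorname{arsinh}(C\epsilon n)}{C\epsilon}\right)^{d/2}\qquad\text{and}\qquad\frac C{\epsilon^2}\left(\frac{\operatorname{arsinh}(c\epsilon n)}{c\epsilon}\right)^{d/2}.$$

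*Proof.* The lower bound is Lemma 9. For $\epsilon n\ge1$, Theorems 6 and 8 give the upper bound $(C_1k_\epsilon)^{d/2}/\epsilon^2$ for some $C_1\ge1$. Put $\lambda=2C_1$.

If $\epsilon n\ge\lambda^2$, then $\operatorname{arsinh}(\epsilon n/\lambda)\ge\operatorname{arsinh}\sqrt{\epsilon n}\ge\frac12\operatorname{arsinh}(\epsilon n)$. Hence $C_1k_\epsilon\le k_{\epsilon/\lambda}$.

If $\epsilon n<\lambda^2$, then $\delta\ge\gamma\epsilon n/\lambda^2$. By (1), $ne^{-\delta^2/8}\le k_{c\epsilon}$ for a small constant $c$, and Theorems 7 and 8 apply. ∎

## 7. CLOSENESS

Closeness is harder than identity because unknown heavy elements add noise to the collision count. In a monotone distribution, a heavy point makes the whole box below it heavy. It is therefore enough to locate heavy regions at a coarse scale.

Take the $s$-partition with $\epsilon/(8d)<s\le\epsilon/(4d)$. It has $b=O(dk_\epsilon)$ intervals. For $j\in\{0,\dots,L-1\}^d$, define
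$$J_j=\prod_i[2^{j_i},2^{j_i+1}),\qquad J_j^-=\prod_i(2^{j_i-1},2^{j_i}].$$
The boxes $J_j^-$ are disjoint, and all cells within one $J_j$ have equal size. Set $t=\min\{L^d,(k_\epsilon L)^{d/3}/\epsilon^{4/3}\}$.

**Algorithm TestCloseness**

1. Draw $\mathrm{Poi}(t)$ samples from each of $p$ and $q$. Let $Y_j$ be the total number that fall in $J_j^-$.
2. Split all cells of $J_j$ into the same number of parts, the least for which $J_j$ has at least $(1+Y_j)(b/L)^d$ parts.
3. Send each fresh sample to a uniformly random part of its cell. Test the resulting distributions $p',q'$ by Lemma 3(b), with distance $\epsilon/2$.

**Theorem 11.** *Closeness can be tested with $O(d)^{d/2}\big((k_\epsilon\log n)^{d/3}/\epsilon^{4/3}+k_\epsilon^{d/2}/\epsilon^2\big)$ samples.*

*Proof.* If $p=q$, then $p'=q'$. If $|p-q|\ge\epsilon$, then $|p'-q'|\ge\epsilon/2$ by Lemma 2. The number of parts is at most $b^d+(b/L)^d(L^d+\sum_jY_j)$. This is $O(b^d)$ with probability $0.99$, because $t\le L^d$.

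Every point of $J_j^-$ lies below every point of $J_j$, and $|J_j^-|\ge2^{-d}|J_j|$. So each part in $J_j$ has $p'$-mass at most
$$\frac{(2L/b)^d\,p(J_j^-)}{1+Y_j}.$$
A Poisson variable $Y$ has $\mathbb E[1/(1+Y)]\le1/\mathbb EY$. Hence $\mathbb E\|p'\|_2^2\le(2L/b)^d/t$, and likewise for $q'$. By Markov's inequality and Lemma 3(b),
$$O\Big(t+\frac{(2bL)^{d/2}}{\epsilon^2\sqrt t}\Big)$$
samples suffice. Substituting $t$ gives the bound. ∎

*Lower bound.* We hide a fine perturbation beneath a random mixture of boxes.

**Theorem 12.** *Closeness requires $\Omega_d\big((k_\epsilon\log n)^{d/3}/\epsilon^{4/3}+k_\epsilon^{d/2}/\epsilon^2\big)$ samples.*

*Proof.* Lemma 9 gives the second term. So assume that the first term exceeds the second by a large factor depending on $d$, that is, that $\epsilon^4(\log n)^{2d}/k_\epsilon^d$ is large. This forces $\epsilon n>1$ and $1/\epsilon=O(\log^2n)$. Hence $k_\epsilon=\Theta(\epsilon^{-1}\log n)$, and $\epsilon^{d+4}\log^dn$ is large.

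*The light part.* Choose a power of two $R$ with $\alpha:=1/(8R)\in[10\epsilon,20\epsilon)$. Call $(2^j,2^{j+1}]$ a *coarse* interval if $R\le2^j\le n/2$. There are $\ell=\Theta(\log n)$ of them. Cut each into $R$ equal *fine* intervals.

Let $g$ be the distribution proportional to $1/y$ on the fine interval with right endpoint $y$, to $1/R$ on $[R]$, and to zero elsewhere. It drops by a factor of at least $1+4\alpha$ between consecutive intervals. Put $G=g^{\otimes d}$. There are $(\ell R)^d$ fine cells. Each has $G$-mass at most $(2/(\ell R))^d$, and together they have mass at least $1/2$.

Let $\xi$ be an independent uniform sign on each fine cell and zero elsewhere. The measures $G(1\pm\alpha\xi)$ are monotone.

*The heavy part.* Let $m=c_d(\ell^{2d}R^d/\alpha^4)^{1/3}$ for a small constant $c_d$. This has the order of the first term. By our assumption, $m$ is large and $m\le\ell^d$.

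For each product of coarse intervals, with top corner $v$, take independently $\mathrm{Poi}(m/\ell^d)$ copies of the uniform measure of mass $1/m$ on $\{x\preceq v\}$. Let $H$ be the sum of all the copies. It is monotone, and its mass has mean $1$ and variance $1/m$.

*The instances.* In the YES case, $P=Q=G+H$. In the NO case,
$$P=G(1+\alpha\xi)+H,\qquad Q=G(1-\alpha\xi)+H.$$
By Chebyshev's inequality, with probability $0.98$ both masses lie in $[1,3]$ and differ by at most $\alpha/2$. In the NO case $|P-Q|\ge\alpha$, so the normalized distributions are then at distance at least $\alpha/6\ge\epsilon$.

Poisson processes with intensities $mP$ and $mQ$ supply $m/2$ samples from each normalized distribution with high probability. It suffices to show that the YES and NO laws of these processes are within total variation $0.1$. We view them as one process whose points are labeled $P$ or $Q$.

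*Hidden pairs.* Each copy in $H$ generates $\mathrm{Poi}(2)$ points with fair labels. Call a copy *hidden* if it generates exactly two points and both lie in one fine cell of its own product of coarse intervals. By Poisson thinning, the numbers of hidden copies in the fine cells are independent Poisson variables with mean
$$\nu=2e^{-2}(2R)^{-2d}\,m/\ell^d\le1.$$
The points of the other copies, and the light points outside fine cells, are independent of the rest and have the same law in both cases. We may discard them.

The fine cells are now independent, and positions within a cell are uniform. Fix a fine cell. Its number of light points is $\mathrm{Poi}(\mu)$ in both cases, with $\mu\le2m(2/(\ell R))^d\le1$. Let $\mathsf Y$ and $\mathsf N$ be the two laws of its list of labels, in random order. Zero or one light point gives the same law in both cases. So $\mathsf N-\mathsf Y=\Delta_2+\Delta_3$, where $\Delta_2$ comes from exactly two light points and $\Delta_3$ from three or more.

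The labels of $j$ light points have $\chi^2$-divergence $\frac12\big((1+\alpha^2)^j+(1-\alpha^2)^j\big)-1\le2^j\alpha^4$. By Cauchy–Schwarz, mixing in the hidden points cannot increase their contribution. Therefore
$$\sum\frac{\Delta_3^2}{\mathsf Y}\le\sum_{j\ge3}\Pr[\mathrm{Poi}(\mu)=j]\,2^j\alpha^4=O(\alpha^4\mu^3).$$

Two light labels have likelihood ratio $1\pm\alpha^2$. Thus, on each list of length $2i+2$,
$$|\Delta_2|\le\alpha^2e^{-\mu}\frac{\mu^2}2\Pr[\mathrm{Poi}(\nu)=i]\,4^{-i-1},\qquad\mathsf Y\ge e^{-\mu}\Pr[\mathrm{Poi}(\nu)=i+1]\,4^{-i-1}.$$
It follows that $\sum\Delta_2^2/\mathsf Y\le\alpha^4\mu^4(1+\nu)/(4\nu)$.

Summing over all fine cells, the $\chi^2$-divergences add up to
$$O_d\left(\frac{\alpha^4m^3}{(\ell R)^{2d}}+\frac{\alpha^4m^3}{\ell^{2d}R^d}\right)=O_d(c_d^3).$$
Since $1+\chi^2$ is multiplicative over independent cells, the total variation is below $0.1$ for small enough $c_d$. ∎
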